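# Chance-Constrained Linear State Feedback Design Is NP-Hard for Every Non-Gaussian Noise Source with Finite Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask for which noise distributions the infinite horizon linear quadratic regulator with one half-space chance constraint can be solved efficiently over static state feedback gains. The process noise is a linear image of a source with a fixed distribution, plus a Gaussian term. For a Gaussian source, the problem is known to be a semidefinite program. For every other source with finite moments of all orders, and every risk level $\delta\in(0,1/2)$, we prove that approximating the optimal gain within any prescribed polynomial factor in cost is NP-hard. This holds for known, polynomially conditioned and strictly feasible plants, even if the risk may exceed $\delta$ by a sufficiently small inverse polynomial. For the same sources, we construct $n$-state plants with at least $2^{n^{1/14}}$ arbitrarily poor local minima, which lie in different components of the feasible set. The results cover two-component Gaussian mixtures that are log-concave and arbitrarily close to a Gaussian.

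## I. Introduction

The optimal linear quadratic regulator (LQR) does not depend on the shape of the noise distribution, and policy gradient (PG) methods find it although the cost is nonconvex in the gain [3], [4]. Many applications also require that an undesirable event be rare. Such a chance constraint does depend on the shape of the distribution. It is often imposed precisely because the disturbance is skewed or has a long tail.

Naha and Dey [1] study PG methods for the LQR with a bound on the long-run probability that a linear function of the state crosses a threshold. Their analysis assumes Gaussian noise, and they expect similar guarantees for Gaussian mixtures. We show that, unless P = NP, no method has a polynomial-time global guarantee for any fixed non-Gaussian source with finite moments.

### A. Related Work

Under Gaussian noise, the chance constraint is a variance bound, and the optimal gain follows from a semidefinite program (SDP) [7]. Kumagai and Oguri [8] show, over a finite horizon, that affine controllers need no memory when the constraints are monotone functions of the covariance. Benign optimization landscapes are also known for a variance-type risk constraint [5] and for full-order output feedback LQG control [6]. Chance constraints with Gaussian mixtures are treated numerically in [2], and in static optimization in [10].

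Chance-constrained programs are NP-hard when a finitely supported distribution is part of the input [9]. In our setting the source is fixed in advance, and it may be symmetric and log-concave. For such laws, a linear chance constraint is convex in its coefficients [11], [12].

Static feedback design is NP-hard when the entries of the gain are bounded [13]. Sparsity patterns can split the stabilizing gains into exponentially many components [14]. Here the whole state is measured, and the gain has neither bounds nor a pattern.

### B. Our Approach and Contributions

With a non-Gaussian source, the risk distinguishes between contributions to the output that have equal variance. The controller therefore benefits from separating the Gaussian and non-Gaussian parts of a state variable after the plant has added them. A static gain can do so by using spare states as the memory of a filter. Choosing the poles of this filter is a model reduction problem, in which we encode the vertex cover problem. The description of model reduction errors through Blaschke products is classical, see [15]. We also use Mehler's formula and Lindeberg's replacement argument. No lemma of [1] is used.

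The main contributions are the following. Both hold for each non-Gaussian source with finite moments of all orders and each $\delta\in(0,1/2)$.

1. Approximation within any polynomial factor is NP-hard, for a sufficiently small inverse polynomial tolerance on the risk (Theorem 1). Together with the Gaussian case, this classifies all sources with finite moments. To the best of our knowledge, hardness was not known for any fixed source.
2. The feasible set can have $2^{n^{1/14}}$ components that contain arbitrarily poor local minima (Theorem 2). Thus, among these sources, only the Gaussian makes every local minimum global for all plants. This result needs no complexity assumption.

If only third moments are finite, both results hold for all but countably many $\delta$.

### C. Organization

Section II formulates the problem and recalls the Gaussian case. Section III constructs the plants. Section IV contains the main results, and Section V concludes. The lemmas are proved in the appendices.

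### D. Notations

| Symbol | Description |
|---|---|
| $\phi$, $\bar\Phi$ | Standard normal density and upper tail |
| $\lVert\cdot\rVert$ | Euclidean, $\ell_2$ or operator norm |
| $\lVert\cdot\rVert_\infty$ | Supremum of a transfer function on the unit circle |
| $\psi[l]$ | Entry of the sequence $\psi$ at lag $l\ge0$ |
| $S$, $S^*$ | Backward shift $(S\psi)[l]=\psi[l+1]$, and its adjoint, the delay |
| $P_{\mathcal X}$ | Orthogonal projection onto $\mathcal X$ |
| $\mathbf 1$ | Vector of ones |

## II. Problem Formulation

Fix $\delta\in(0,1/2)$ and a distribution $\mu$ on a Euclidean space, with zero mean and identity covariance. We call $\mu$ the *source*. Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad w_k=D\zeta_k+g_k, \tag{1}$$

where $x_k\in\mathbb R^n$, and all $\zeta_k\sim\mu$ and $g_k\sim\mathcal N(0,\Sigma)$ are independent, with $\Sigma\succ0$. If $\mu$ is a Gaussian mixture, then so is the law of $w_k$, with no more components.

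The policy is $u_k=-Kx_k$, where $K$ belongs to the set $\mathcal K$ of stabilizing gains. The long-run average cost and violation probability equal their stationary values,

$$J(K)=\mathrm E[x^TQx+u^TRu],\qquad J_c(K)=\mathrm P\{q^Tx\ge\epsilon\},$$

with $Q,R\succ0$, $q\ne0$ and $\epsilon>0$. As in [1], the design problem is

$$J^*=\min\{J(K):K\in\mathcal F\},\qquad \mathcal F=\{K\in\mathcal K:J_c(K)\le\delta\}. \tag{2}$$

Let $\Sigma_w=DD^T+\Sigma$, and let $\Sigma_K$ be the stationary state covariance. The sublevel sets of $J$ are compact subsets of $\mathcal K$ [4]. The function $J_c$ is continuous, because $q^Tx$ depends continuously on $K$ in mean square and has a density.

An instance $(A,B,D,\Sigma,Q,R,q,\epsilon)$ with rational data and at most $n$ inputs is called *$C$-regular* if:

- all entries are at most $n^C$ in absolute value;
- $\epsilon$ and the eigenvalues of $Q,R,\Sigma$ are at least $n^{-C}$;
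- some $K\in\mathcal K$ has $J(K)\le n^C$ and $J_c(K)\le\delta-n^{-C}$.

### A. The Gaussian Source

The next statement is a standard consequence of the reformulation in [7].

**Proposition 1.** *Let $\mu$ be Gaussian. Then $\mathcal F$ is connected, and every local minimizer of (2) is global. For fixed $C$ and rational $\delta$, a gain with $J_c\le\delta+n^{-C}$ and $J\le(1+n^{-C})J^*$ can be computed in polynomial time on $C$-regular instances.*

*Proof.* The constraint reads $q^T\Sigma_Kq\le(\epsilon/\bar\Phi^{-1}(\delta))^2$. Given $K_0,K_1\in\mathcal F$, let $(X_\theta,Y_\theta)$ interpolate linearly between the pairs $(\Sigma_{K_i},K_i\Sigma_{K_i})$. Since $YX^{-1}Y^T$ is matrix convex, each interpolated pair satisfies

$$X\succeq\Sigma_w+(AX-BY)X^{-1}(AX-BY)^T. \tag{3}$$

Hence $K_\theta=Y_\theta X_\theta^{-1}$ is stabilizing, $\Sigma_{K_\theta}\preceq X_\theta$, and $J(K_\theta)\le(1-\theta)J(K_0)+\theta J(K_1)$. This proves the first two claims. It also shows that $\mathcal K$ is connected.

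For the last claim, minimize $\operatorname{tr}QX+\operatorname{tr}RP$ subject to (3), $P\succeq YX^{-1}Y^T$ and the bound on $q^TXq$. This is an SDP with an optimal point of polynomial norm. Multiply that point by $1+\theta$, add $\theta I$ to $P$, and relax the variance bound by the factor $1+2\theta$. For inverse polynomial $\theta$, this gives a feasible ball of inverse polynomial radius, so the ellipsoid method applies [17]. ∎

## III. Plants under Study

### A. An Operating Point for the Source

**Lemma 1.** *Let $\mu$ be non-Gaussian with finite moments of all orders. There are a rational unit vector $a$, an integer $N\ge1$, a rational $V_0>N$ and a real $\epsilon_0>0$ with the following property. Let $\xi_j=a^T\zeta_j$, let $Z$ be an independent standard normal variable, and define*

$$F(h,V,\epsilon)=\mathrm P\Big\{\sum_{j=1}^Nh_j\xi_j+\sqrt{V-\|h\|^2}\,Z\ge\epsilon\Big\}.$$

*Then $F$ is twice continuously differentiable near $(\mathbf 1,V_0,\epsilon_0)$, and at that point*

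$$F=\delta,\qquad F_\epsilon<0,\qquad F_V>0,\qquad F_h:=\partial F/\partial h_1\ne0 .$$

*If $\mu$ is non-Gaussian with finite third moments, the same holds for all but countably many $\delta$.*

*Proof.* See Appendix I. ∎

We fix these constants and put $\eta=F_h/(2F_V)\neq0$. For a Gaussian source, $F$ does not depend on $h$, and $\eta$ would vanish.

### B. Encoding a Graph

Take a graph with vertices $1,\dots,\nu$ and edge set $E$, and an integer $1\le r<\nu$. It is NP-complete to decide whether some set of $r$ vertices meets every edge [16]. We call such a set a *cover*. By adding isolated vertices, we may assume that $\nu$ is even and large. Fix an integer $c\ge1$ and set

$$\tau=\nu^{-12},\quad L=\nu^{13},\quad \kappa=L^{-3},\quad \lambda=L^{-3c-30},\quad \mathcal D_0=\kappa^2(\nu-r),\quad \Delta=\frac{\kappa^2}{2L}=\frac{L^{-7}}2 .$$

All $O(\cdot)$ and $o(\cdot)$ terms refer to $\nu\to\infty$. They may depend on $\mu,\delta,c$, but they are uniform in the graph, in $r$ and in the gain. For sequences, they refer to the $\ell_2$ norm.

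Let $\rho=\sqrt{1-\tau}$ and $\alpha_i=\rho\exp(\mathrm i\pi(i-\frac12)/\nu)$. The $2\nu$ points $\alpha_i,\bar\alpha_i$ are at least $2/\nu$ apart. The sequences $\varphi_i[l]=\sqrt\tau\,\alpha_i^l$ satisfy

$$S\varphi_i=\alpha_i\varphi_i,\qquad \langle\varphi_i,\varphi_j\rangle=\frac{\tau}{1-\alpha_i\bar\alpha_j}. \tag{4}$$

Define a Hermitian matrix $\Omega$ by $\Omega_{ii}=1$, by $\Omega_{ij}=(1-\alpha_i\bar\alpha_j)/(4\nu)$ for $\{i,j\}\in E$, and by zero elsewhere. Diagonal dominance gives $\frac12I\preceq\Omega\preceq\frac32I$.

Let $\gamma_\infty$ be the $\mathbb R^{2\nu}$-valued sequence formed by the real and imaginary parts of $\sum_i[\Omega^{1/2}]_{ij}\varphi_i$, $j=1,\dots,\nu$. Since $\rho^{L/2}\le e^{-\nu/4}$, we can compute in polynomial time a rational sequence $\gamma$, supported on lags at most $L/2$, with $\|\gamma-\gamma_\infty\|\le1/(\nu L)$.

A *real Blaschke product of degree $2r$* is a product $\Theta$ of $2r$ factors

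$$b_\omega(z)=\frac{|\omega|}{\omega}\,\frac{\omega-z}{1-\bar\omega z}\quad(0<|\omega|<1),\qquad b_0(z)=z,$$

whose multiset of zeros is closed under conjugation. The all-pass filter $\Theta(S^*)$ is an isometry, and $\Theta(S)$ is its adjoint. With $\beta_i=\Theta(\alpha_i)$, (4) gives $\|\gamma\|^2=O(\nu)$ and

$$\|\Theta(S)\gamma\|^2=\sum_i|\beta_i|^2+\frac1{2L}\sum_{\{i,j\}\in E}\operatorname{Re}(\beta_i\bar\beta_j)+o(1/L). \tag{5}$$

### C. The Plant

The state consists of a delay line $s^1,\dots,s^L$, a white noise cell $x^{\rm w}$, an integrator $x^{\rm int}$, and spare states $m\in\mathbb R^{2r}$. Thus $n=L+2+2r$. The input is $u=(v,u^m)\in\mathbb R\times\mathbb R^{2r}$, and

$$\begin{aligned}
s^1_{k+1}&=v_k+\xi_k,\\
s^j_{k+1}&=s^{j-1}_k+1_{\{j\le N\}}\,\xi_k+\kappa\,\gamma[L-1-j]^Tg^{\rm d}_k,\qquad 2\le j\le L,\\
x^{\rm w}_{k+1}&=\sigma g^{\rm w}_k,\qquad x^{\rm int}_{k+1}=x^{\rm int}_k+v_k+g^{\rm int}_k,\qquad m_{k+1}=u^m_k .
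\end{aligned} \tag{6}$$

Here $\gamma[-1]=0$, $\sigma^2=V_0-N-\kappa^2\|\gamma\|^2$, and $g^{\rm d},g^{\rm w},g^{\rm int}$ are independent standard Gaussian noises. Every state also receives its own independent Gaussian noise of variance $\lambda^8$. This is a system of the form (1) with rational data and $\Sigma\succeq\lambda^8I$. The constrained output and the weights are

$$y=q^Tx=s^L+\lambda s^1+x^{\rm w},\qquad Q=\lambda^8I,\qquad R=\operatorname{diag}(1,\lambda^8I).$$

Let $e_k$ collect $\xi_k$ and all the standardized Gaussian noises. We identify a stationary scalar signal $\psi_k=\sum_{l\ge0}\psi[l]^Te_{k-1-l}$ with its impulse response $\psi$, and call the coordinates of $\psi[l]$ *channels*. Inner products are then covariances, and $J\ge\|v\|^2$.

For $K\in\mathcal K$, let $\mathcal X$ be the span of the $n$ state responses. It has dimension $n$, contains $v$, and is invariant under $S$, since $Sx=(A-BK)x$.

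Let $\bar s^j$ be the response of $s^j$ when $v=0$. It is supported on lags below $j$, and

$$s^j=\bar s^j+S^{*j}v,\qquad S\bar s^j=\bar s^{j-1}\ \ (\bar s^0=0),\qquad \bar s^{L-1}=t+\kappa\gamma+O(\lambda^4\sqrt L). \tag{7}$$

Here $\gamma$ is placed in the channels of $g^{\rm d}$. The sequence $t$ equals one in the channel of $\xi$ at lags $L-1-N,\dots,L-2$, and is zero elsewhere.

## IV. Analytical Results

We first show that the zeros of a good Blaschke product mark a cover.

**Lemma 2.** *Let $\Theta$ be a real Blaschke product of degree $2r$ with $\|\Theta(S)\gamma\|^2\le\nu-r+0.4/L$. Then there is a cover $U$ such that $|\Theta(\alpha_i)|=o(1)$ for $i\in U$, and $|\Theta(\alpha_i)|=1-o(1)$ for $i\notin U$.*

*Proof.* See Appendix II. ∎

The next lemma turns the chance constraint into an approximation problem. Define

$$\hat\gamma=\eta^{-1}\big((1+\eta)s^{L-1}+v/\lambda\big)\in\mathcal X. \tag{8}$$

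**Lemma 3.** *(Risk expansion) There is $\epsilon^\star=\epsilon_0+O(\lambda^2)$ such that, if $|\epsilon-\epsilon^\star|\le\lambda^3$, every $K\in\mathcal K$ with $\|v\|\le\lambda L^c$ satisfies*

$$J_c(K)-\delta=F_V\,\eta^2\lambda^2\Big(\|\hat\gamma-\kappa\gamma\|^2-\mathcal D_0-\tfrac12\Delta+o(\Delta)\Big).$$

*Proof.* See Appendix III. ∎

A gain may couple all the states in any way, and its entries may be large. Nevertheless, if $v$ is small, it approximates essentially no better than a filter with $2r$ poles.

**Lemma 4.** *(Limited memory) To each $K\in\mathcal K$ with $\|v\|\le L^{-30}$ one can assign a real Blaschke product $\Theta_K$ of degree $2r$, with zeros depending continuously on $K$, such that*

$$\|\Theta_K(S)\psi\|\le(1+L^{-2})\operatorname{dist}(\psi,\mathcal X)+O(L^{-8})$$

*for every $\psi$ with $\|\psi\|\le1$ that is supported on the channels of $g^{\rm d}$ and on lags below $L$.*

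*Proof.* See Appendix IV. ∎

For a cover $U$, let $\mathcal V_U$ be the real span of $\operatorname{Re}\varphi_i$ and $\operatorname{Im}\varphi_i$, $i\in U$. Let $P_U$ project each channel onto $\mathcal V_U$.

**Lemma 5.** *For every cover $U$, there is $K_U\in\mathcal K$ with*

$$J(K_U)=O(\lambda^2),\qquad \hat\gamma=\kappa P_U\gamma+O(L^{-8}),\qquad \|\hat\gamma-\kappa\gamma\|^2\le\mathcal D_0+o(\Delta).$$

*Proof.* See Appendix V. ∎

### A. Computational Hardness

**Theorem 1.** *Let $\mu$ be non-Gaussian with finite moments of all orders, and let $\delta\in(0,1/2)$. Fix an integer $c\ge1$ and put $C=24c+240$. Suppose that a polynomial-time algorithm returns, for every $C$-regular instance, a rational gain $K\in\mathcal K$ with*

$$J_c(K)\le\delta+n^{-C},\qquad J(K)\le n^cJ^*.$$

*Then P = NP. The conclusion also holds if the algorithm may add a constant offset to the input. If $\mu$ has only finite third moments, these statements hold for all but countably many $\delta$.*

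*Proof.* Call a gain $K$ for the plant (6) *certified* if

$$K\in\mathcal K,\qquad \|v\|\le L^{-30},\qquad \operatorname{dist}(\kappa\gamma,\mathcal X)^2\le\mathcal D_0+\tfrac34\Delta. \tag{9}$$

For rational $K$, these conditions can be checked exactly in polynomial time. Stability, $\Sigma_K$ and $\|v\|^2$ are obtained from the Lyapunov equation. If $G$ is the matrix through which $g^{\rm d}$ enters (6), the squared distance is

$$\kappa^2\big(\|\gamma\|^2-b^T\Sigma_K^{-1}b\big),\qquad b=\sum_l(A-BK)^lG\gamma[l].$$

For a certified gain, Lemma 4 with $\psi=\kappa\gamma$ gives

$$\|\Theta_K(S)\gamma\|^2\le\nu-r+\frac3{8L}+o(1/L).$$

By Lemma 2, the graph then has a cover.

Conversely, suppose that a cover $U$ exists and that $|\epsilon-\epsilon^\star|\le\lambda^3$. Lemmas 3 and 5 give $J_c(K_U)\le\delta-\lambda^3$ and $J^*=O(\lambda^2)$. Since $n^{-C}\le\lambda^8$, the instance is $C$-regular. The gain returned by the algorithm satisfies

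$$\|v\|^2\le n^cJ^*\le\lambda^2L^{2c}.$$

So Lemma 3 applies and yields $\|\hat\gamma-\kappa\gamma\|^2\le\mathcal D_0+\frac12\Delta+o(\Delta)$. Since $\hat\gamma\in\mathcal X$, this gain is certified.

The number $\epsilon^\star$ need not be computed. Run the algorithm, within its time bound, for every positive multiple $\epsilon$ of $\lambda^3$ up to a fixed integer larger than $\epsilon_0+1$. There are polynomially many runs, and some output is certified exactly when a cover exists. The reduction uses only finitely many rational constants that depend on $\mu$, $\delta$ and $c$. Hence P = NP.

Finally, consider $u=-Kx+u_0$ with $K\in\mathcal K$. The integrator forces the stationary mean of $v$ to vanish, so the mean of $y$ vanishes too. Removing $u_0$ therefore leaves $J_c$ unchanged and does not increase $J$. ∎

**Remark 1.** The algorithm is given the model, so the obstruction is not one of estimation. Theorem 1 excludes, unless P = NP, any running time that is polynomial in the input size, the conditioning and the inverse accuracy. Guarantees based on gradient dominance, such as those in [3], are of this type.

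**Remark 2.** The source $\frac12\mathcal N(-b,1-b^2)+\frac12\mathcal N(b,1-b^2)$ is covered for every $0<b<1$. It is log-concave for $b^2\le1/2$ and tends to a Gaussian as $b\to0$. In the log-concave range, the chance constraint is convex in the impulse response [11], [12]. The difficulty then comes entirely from realizing that response with a static gain.

### B. The Optimization Landscape

**Theorem 2.** *Let $\mu$ and $\delta$ be as in Theorem 1. For infinitely many $n$ and every $\Gamma>1$, there is an $n$-state instance with the following properties. The unconstrained LQR gain is infeasible, and (2) has at least $2^{n^{1/14}}$ local minimizers, in distinct connected components of $\mathcal F$, each with cost at least $\Gamma J^*$.*

*Proof.* Use the graph without edges, $r=\nu/2$, $c=1$, and a rational $\epsilon$ with $|\epsilon-\epsilon^\star|\le\lambda^3$. Every set of $r$ vertices is a cover.

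*Step 1: splitting the feasible set.* Let $\mathcal F^0=\{K\in\mathcal F:\|v\|\le\lambda L\}$. On this set, Lemma 3 gives $\|\hat\gamma\|=O(1)$, so (8) gives $\|v\|=O(\lambda)<\lambda L$. Thus $\mathcal F^0$ is both open and closed in $\mathcal F$.

By Lemma 3, every $K\in\mathcal F^0$ satisfies (9). Hence Lemma 2 applies to $\Theta_K$ and assigns to $K$ a cover $U(K)$. This assignment is locally constant, since $|\Theta_K(\alpha_i)|$ is continuous in $K$. The sets

$$\mathcal F_U=\{K\in\mathcal F^0:U(K)=U\}$$

are therefore disjoint, and each is open and closed in $\mathcal F$.

*Step 2: each piece is nonempty.* Lemmas 3 and 5 give $K_U\in\mathcal F^0$. For this gain, $\kappa P_U\gamma$ is within $O(L^{-8})$ of $\mathcal X$. Its part at lags $L$ and above is exponentially small, by (15) in Appendix V. Applying Lemma 4 to the remaining part gives

$$\|\Theta_{K_U}(S)P_U\gamma_\infty\|=o(1).$$

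Here $\Omega=I$, so $\operatorname{Re}\varphi_i$ and $\operatorname{Im}\varphi_i$ are channels of $P_U\gamma_\infty$ for each $i\in U$. Hence $\Theta_{K_U}(\alpha_i)=o(1)$ for $i\in U$, which forces $U(K_U)=U$.

For any positive definite weights, $J$ attains its minimum on each $\mathcal F_U$. Each such point is a local minimizer of (2).

*Step 3: choosing the cost.* Select one piece. Since $\mathcal K$ is connected, this piece contains a point $K^b$ that is a limit of infeasible stabilizing gains. All other pieces have Frobenius distance at least some $2d_0>0$ from $K^b$. Choose a rational infeasible $K^\circ\in\mathcal K$ within distance $d_0$ of $K^b$.

Replace $A$ by $A-BK^\circ$, which only translates the feasible set. Take $R=I$ and $Q=\theta I$. In terms of the original gains, the new cost is

$$\operatorname{tr}\big((K-K^\circ)\Sigma_K(K-K^\circ)^T\big)+\theta\operatorname{tr}\Sigma_K .$$

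It is at least $\lambda^8d_0^2$ on every other piece. At $K^b$, it tends to zero as $K^\circ\to K^b$ and $\theta\to0$. This gives any prescribed ratio $\Gamma$. As $\theta\to0$, the unconstrained minimizer tends to $K^\circ$ and so becomes infeasible.

Finally, $\binom{\nu}{\nu/2}-1\ge2^{\nu/2}\ge2^{n^{1/14}}$ for large $\nu$, because $n\le2\nu^{13}$. ∎

## V. Conclusion

We have classified the sources with finite moments of all orders in the model (1). For a Gaussian source, the design of a static gain under one half-space chance constraint has no spurious local minima and is solvable in polynomial time on regular instances. For every other such source, it can have many arbitrarily poor local minima and is NP-hard to approximate.

The hard plants have a growing number of inputs, and the tolerance on the risk is an inverse polynomial of high degree. We do not settle the complexity for a constant tolerance or for a fixed number of inputs. The results also leave room for controllers with additional memory, which Remark 2 suggests as the natural class for log-concave noise.

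## Appendix I: Proof of Lemma 1

By the Cramér–Wold theorem, some projection $a^T\zeta$ with $\|a\|=1$ is non-Gaussian. Such directions form an open set, and rational unit vectors are dense in the sphere. So we can take $a$ rational. The smoothness of $F$ follows by differentiating

$$F=\mathrm E\,\bar\Phi\Big(\frac{\epsilon-\sum_jh_j\xi_j}{\sqrt{V-\|h\|^2}}\Big)$$

under the expectation. Put $z=\bar\Phi^{-1}(\delta)>0$ and $\Psi(b,e)=F(b\mathbf 1,1,e)$.

*Claim: for some $N$, the function $\Psi(\cdot,z)$ is not constant on any interval $[0,b_0]$.*

Suppose first that all moments are finite. Let $\mathrm{He}_j$ be the Hermite polynomials, with generating function $e^{zx-x^2/2}$. Mehler's formula gives, for $j\ge1$,

$$\partial_b^j\Psi(0,z)=\phi(z)\,\mathrm{He}_{j-1}(z)\,p_j(N),\qquad p_j(N)=N^{j/2}\,\mathrm E\,\mathrm{He}_j\Big(\frac{\xi_1+\dots+\xi_N}{\sqrt N}\Big).$$

If $\chi_i$ are the cumulants of $\xi$, then, as formal power series,

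$$\sum_{j\ge0}p_j(N)\frac{x^j}{j!}=\exp\Big(N\sum_{i\ge3}\chi_i\frac{x^i}{i!}\Big).$$

The Gaussian law is determined by its moments, so there is a smallest $d\ge3$ with $\chi_d\ne0$. For each $l\geq1$, $p_{dl}(N)$ is a polynomial in $N$ of degree exactly $l$. It therefore suffices to find $l$ with $\mathrm{He}_{dl-1}(z)\ne0$.

If no such $l$ existed, the generating function would give

$$\sum_{\omega^d=1}\omega\exp\big(z\omega x-\omega^2x^2/2\big)\equiv0 .$$

Since $z\ne0$, the exponents are distinct polynomials that vanish at zero. Their exponentials are linearly independent, which is a contradiction. This proves the claim.

If only third moments are finite, take $N=1$. For rational $b\in(0,1)$, the function $e\mapsto\Psi(b,e)-\bar\Phi(e)$ is real analytic. It is not identically zero, since otherwise characteristic functions would show that $\xi$ is Gaussian. These functions have countably many zeros in total, and the claim holds for every other $z$.

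Now $\Psi_e(0,z)=-\phi(z)$, so $\Psi(b,e(b))=\delta$ defines a continuously differentiable function with $e(0)=z$. By the claim, $e'(b)\ne0$ for some arbitrarily small rational $b>0$. At such a point, $\Psi_b\ne0$.

Put $V_0=b^{-2}$ and $\epsilon_0=e(b)/b$. From $F(\theta\mathbf 1,V,\epsilon)=\Psi(\theta/\sqrt V,\epsilon/\sqrt V)$ and symmetry in $h$, we get

$$NF_h=b\Psi_b,\qquad F_\epsilon=b\Psi_e,\qquad F_V=-\frac{b\Psi_b+e(b)\Psi_e}{2V_0}.$$

As $b\to0$, the last numerator tends to $-z\phi(z)<0$. All assertions follow for small $b$. ∎

## Appendix II: Proof of Lemma 2

For $\omega,z$ in the unit disc, we have $|1-\bar\omega z|\ge\max(1-|\omega|,|\omega-z|)$, and

$$1-|b_\omega(z)|^2=\frac{(1-|\omega|^2)(1-|z|^2)}{|1-\bar\omega z|^2},\qquad |1-b_\omega(z)|\le\frac{2(1-|\omega|)}{|1-\bar\omega z|}. \tag{10}$$

For a product of factors, each left-hand quantity is at most the sum of its values over the factors.

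Let $U$ be the set of $i$ such that $\Theta$ has a zero within $\sqrt\tau$ of $\alpha_i$. The discs of radius $\sqrt\tau$ around the points $\alpha_i,\bar\alpha_i$ are disjoint, so conjugate symmetry gives $|U|\le r$. For $i\notin U$, (10) gives

$$1-|\beta_i|^2\le4r\sqrt\tau\le4\nu^{-5}.$$

Thus (5) is at least $\nu-|U|+\sum_{i\in U}|\beta_i|^2-o(1)$. The hypothesis forces $|U|=r$ and $\beta_i=o(1)$ for $i\in U$.

All $2r$ zeros now lie in the discs belonging to $U$. Each zero $\omega$ therefore has $1-|\omega|\le2\sqrt\tau$, and $|\omega-\alpha_i|\ge1/\nu$ for $i\notin U$. Applying (10) again gives

$$1-|\beta_i|^2\le8\nu^{-15},\qquad|1-\beta_i|\le8\nu^{-4}\qquad(i\notin U).$$

We now bound the terms of (5).

- The vertices outside $U$ contribute $\nu-r-o(1/L)$.
- The vertices in $U$ and the edges meeting them contribute at least $\sum_{i\in U}\big(|\beta_i|^2-\frac{\nu}{2L}|\beta_i|\big)\ge-\nu^3/L^2=-o(1/L)$.
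- Each edge that misses $U$ contributes $(1-o(1))/(2L)$.

Since $0.4<1/2$, no edge misses $U$. ∎

## Appendix III: Proof of Lemma 3

Write $\hat v=v/\lambda$, so that $\|\hat v\|\le L^c$. Put $\mathcal R=\lambda^3L^{3c}=\lambda^2L^{-30}$. By (7),

$$y=\bar y+(S^{*L}+\lambda S^*)v,\qquad \bar y=\bar s^L+\lambda\bar s^1+x^{\rm w}.$$

The three terms of $\bar y$ are orthogonal, so $\|\bar y\|^2=V_0+\lambda^2+O(L\lambda^8)$. Moreover, $S^L\bar y=0$ and $S\bar y=\bar s^{L-1}$. Hence

$$\|y\|^2=V_0+\lambda^2\big(1+2\langle\bar s^{L-1},\hat v\rangle+\|\hat v\|^2\big)+O(\mathcal R).$$

Let $h\in\mathbb R^N$ contain the coefficients of $y$ in the channel of $\xi$ at lags $L-N,\dots,L-1$. Only $\bar s^L$ and $\lambda S^*v$ contribute there. Thus

$$h=\mathbf 1+O(\lambda^2L^c),\qquad\sum_j(h_j-1)=\lambda^2\langle t,\hat v\rangle.$$

The other coefficients of $\xi$ have $\ell_2$ norm $O(\lambda L^c)$, so the sum of their absolute cubes is $O(\mathcal R)$.

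For every gain, $y_k$ contains the independent term $\sigma g^{\rm w}_{k-1}$, and $\sigma$ is bounded away from zero. Integrating out this term turns the indicator of $\{y\ge\epsilon\}$ into a function with bounded third derivative. Replace the variables $\xi$ outside the $N$ selected lags by standard normal variables, one at a time. The first two moments agree, so Taylor's theorem bounds each change by a constant times the absolute cube of the coefficient. Passing to the limit in mean square gives

$$J_c=F(h,\|y\|^2,\epsilon)+O(\mathcal R).$$

Put $t^\star=\bar s^{L-1}+\eta t$. For $\epsilon-\epsilon_0=O(\lambda^2)$, expanding $F$ and using $F_h=2\eta F_V$ gives

$$J_c-\delta=F_V\lambda^2\big(1+\|\hat v+t^\star\|^2-\|t^\star\|^2\big)+F_\epsilon(\epsilon-\epsilon_0)+O(\mathcal R).$$

By (7) and (8), $\hat v+t^\star=\eta(\hat\gamma-\kappa\gamma)+O(\lambda L^c)$. The squared norms of these two vectors differ by $O(\lambda L^{2c})=o(\Delta)$. The lemma follows on defining $\epsilon^\star$, independently of $K$, by

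$$F_\epsilon(\epsilon^\star-\epsilon_0)=F_V\lambda^2\big(\|t^\star\|^2-1-\eta^2(\mathcal D_0+\tfrac12\Delta)\big).\qquad∎$$

## Appendix IV: Proof of Lemma 4

Let $\mathcal P\subset\mathcal X$ be the span of $s^1,\dots,s^L,x^{\rm w},x^{\rm int}$. Its orthogonal complement $\mathcal Y$ in $\mathcal X$ has dimension $2r$. Let $\Pi_\xi$ and $\Pi_{\rm d}$ keep the lags below $L$ in the channels of $\xi$ and of $g^{\rm d}$, respectively. Put $\Pi=\Pi_\xi+\Pi_{\rm d}$.

*Step 1: the space $\mathcal P$.* Write an element of $\mathcal P$ as

$$p=\sum_{j=1}^Lk_js^j+k_{\rm w}x^{\rm w}+k_{\rm int}x^{\rm int},$$

and set $k=(k_1,\dots,k_L)$ and $\bar p=\sum_jk_j\bar s^j$. The coefficient of $g^{\rm int}$ in $p[0]$ is $k_{\rm int}$, so $|k_{\rm int}|\le\|p\|$.

Since $x^{\rm int}[l]=x^{\rm int}[0]+\sum_{j<l}v[j]$, we have $\|\Pi x^{\rm int}\|\le L\|v\|$. Also $\Pi x^{\rm w}=0$. With (7), this gives

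$$\|\Pi(p-\bar p)\|\le L\|v\|\,(\|k\|+\|p\|).$$

As a vector in $\mathbb R^L$, $\Pi_\xi\bar p=(I+S+\dots+S^{N-1})k$. The inverse of this map is $(I-S)\sum_{i\ge0}S^{Ni}$, which has norm at most $2L$. Thus $\|k\|\le2L\|\Pi_\xi\bar p\|$. Combining these bounds with $\|v\|\le L^{-30}$ yields

$$\|k\|\le3L\|p\|,\qquad\|\Pi(p-\bar p)\|\le4L^{-28}\|p\|. \tag{11}$$

We also have

$$\|\Pi_{\rm d}\bar p\|\le\kappa\sqrt L\,\|\gamma\|\,\|k\|\le L^{-1}\|\Pi_\xi\bar p\|. \tag{12}$$

By (6), $Sp-(k_1+k_{\rm int})v\in\mathcal P$. Therefore

$$\|P_{\mathcal Y}SP_{\mathcal P}\|\le4L^{-29}. \tag{13}$$

*Step 2: the Blaschke product.* Let $T=P_{\mathcal Y}S|_{\mathcal Y}$, which is a real contraction, and let $\varrho=1-L^{-10}$. Define $\Theta_K$ to have the eigenvalues of $\varrho T$ as its zeros, with multiplicity. In the basis formed by the projections of the spare states onto $\mathcal Y$, the matrix of $T$ is a continuous function of $K$ and $\Sigma_K$. Hence the zeros are continuous in $K$.

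Put $f(z)=\Theta_K(\varrho z)$. Its Taylor coefficients satisfy $|f_j|\le\varrho^j$, and $\|f(S)\|\le1$. The Cayley–Hamilton theorem gives $f(T)=0$.

On $\mathcal X$, we have $P_{\mathcal Y}S-TP_{\mathcal Y}=P_{\mathcal Y}SP_{\mathcal P}$. Telescoping and (13) give $\|P_{\mathcal Y}S^j-T^jP_{\mathcal Y}\|\le4jL^{-29}$ there. Summing over $j$,

$$\|P_{\mathcal Y}f(S)|_{\mathcal X}\|\le4L^{-29}\sum_jj\varrho^j\le4L^{-9}. \tag{14}$$

*Step 3: the distance bound.* By (14), $f(S)P_{\mathcal X}\psi=p+O(L^{-9})$ for some $p\in\mathcal P$ with $\|p\|\le1$. Apply the contraction $\Pi f(S)$ to $\psi-P_{\mathcal X}\psi$. Since $\Pi_{\rm d}f(S)\psi=f(S)\psi$, (11) gives

$$\operatorname{dist}(\psi,\mathcal X)\ge\Big(\|\Pi_\xi\bar p\|^2+\|f(S)\psi-\Pi_{\rm d}\bar p\|^2\Big)^{1/2}-O(L^{-9}).$$

By (12) and the Cauchy–Schwarz inequality, the square root is at least $\|f(S)\psi\|/\sqrt{1+L^{-2}}$. Finally, $S^L\psi=0$, so

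$$\|f(S)\psi-\Theta_K(S)\psi\|\le\sum_{j<L}(1-\varrho^j)\le L^{-8}.\qquad∎$$

## Appendix V: Proof of Lemma 5

Let $\Theta(z)=\sum_l\Theta_lz^l$ be the real Blaschke product with zeros $\alpha_i,\bar\alpha_i$, $i\in U$. The kernel of $\Theta(S)$ has dimension $2r$ and equals $\mathcal V_U$. Hence $\Theta(S^*)\Theta(S)=I-P_U$. Since $U$ is a cover, every edge term in (5) vanishes, and

$$\|(I-P_U)\gamma\|^2=\|\Theta(S)\gamma\|^2\le\nu-r+o(1/L).$$

So the third assertion of the lemma follows from the second.

The Gram matrix of the eigenvectors $\varphi_i,\bar\varphi_i$ has unit diagonal and off-diagonal entries at most $\tau\nu$ in modulus. It is therefore within $o(1)$ of the identity, which gives

$$\|S^j|_{\mathcal V_U}\|\le2\rho^j. \tag{15}$$

In particular, $\sum_j\|S^j|_{\mathcal V_U}\|\le L$. Since $t$ is supported on lags above $L/2$, we also get $\|P_Ut\|=O(e^{-\nu/4})$.

*The gain.* Identify $\mathbb R^{2r}$ isometrically with $\mathcal V_U$. By partial fractions, the sequence $\theta=(\Theta_1,\Theta_2,\dots)$ belongs to $\mathcal V_U$, and $\|\theta\|\le1$. Define $K_U$ by the following linear functions of the current state:

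$$\begin{aligned}
\ell_k&=\sum_{l=0}^{L-2}\Theta_l\,s_k^{L-1-l},& u^m_k&=Sm_k+\theta\,\ell_k,\\
\pi_k&=s_k^{L-1}+\eta\,(m_k[0]+\Theta_0\ell_k),& v_k&=-\lambda\pi_k-\lambda^4x_k^{\rm int}.
\end{aligned}$$

The spare states realize the all-pass filter $\Theta$, with input $\ell_k$ and output $m_k[0]+\Theta_0\ell_k$.

*Stability.* Write $z$ for the delay. When $v=0$, the response of $\ell$ is $\Theta(S)\bar s^{L-1}$. Therefore $\pi=\bar\pi+Hv$, where

$$\bar\pi=\bar s^{L-1}+\eta(I-P_U)\bar s^{L-1}+O(\lambda^4L),\qquad H(z)=z^{L-1}+\eta\,\Theta(z)\sum_{l=0}^{L-2}\Theta_lz^{L-1-l}.$$

The error term is the response to the noise in the spare states. Both $\|\bar\pi\|_\infty$ and $\|H\|_\infty$ are $O(L)$.

Let $\bar w$ be the lag-zero response of the noise entering the integrator, so $\|\bar w\|\le2$. Then

$$\lambda^4x^{\rm int}=W\,(\bar w-\lambda z\pi),\qquad W(z)=\frac{\lambda^4}{1-(1-\lambda^4)z},$$

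where $\|W\|_\infty=1$ and the impulse response of $W$ has norm at most $\lambda^2$. It follows that

$$v=-\lambda(1-zW)\pi-W\bar w .$$

The subsystem from $v$ to $\pi$ and the subsystem from $\pi$ to $v$ are internally stable, and together they contain all the states. Their loop gain is $O(\lambda L)<1$. Thus $K_U\in\mathcal K$ by the small gain theorem, and $\|\pi\|_\infty=O(L)$.

*The response and the cost.* The preceding formulas give, in turn,

$$\|\lambda^4x^{\rm int}\|=O(\lambda^2),\qquad \|v\|=O(\lambda L),\qquad v/\lambda=-\bar\pi+O(\lambda L^2).$$

In particular, $\|v\|=O(\lambda)$. Substituting into (8) and using (7),

$$\hat\gamma=P_U\bar s^{L-1}+O(\lambda L^2)=\kappa P_U\gamma+O(L^{-8}).$$

The integrator has variance $O(\lambda^{-4})$. By (7) and (15), the other states and $u^m$ have total variance $O(L^4)$. All of these carry the weight $\lambda^8$, so $J(K_U)=O(\lambda^2)$. ∎
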